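# A Short Convergence Proof for Curvature-Exploiting Elastic Net Computations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the linear convergence theorem of Mai and Johansson for inexact accelerated scaled proximal SVRG, the method behind their elastic net solver. The key observation is that the rescaled momentum variable is the midpoint of two vectors that occur in the proximal inequality. One use of the parallelogram law then controls both the subproblem error and the gradient noise, and a scalar induction finishes the proof. We keep the original algorithm, assumptions, parameters and tolerances, and need shorter epochs than the original proof. We also show that the constant called universal in the original statement must depend on the condition number, and give two stopping rules under which it does not.

## 1 Introduction

Given samples $(a_i,t_i)\in\mathbb R^d\times\mathbb R$ and weights $\gamma_1\ge0$, $\gamma_2>0$, the elastic net estimator is the solution of

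$$\min_{x\in\mathbb R^d}\ \frac1{2n}\sum_{i=1}^n(a_i^\top x-t_i)^2+\frac{\gamma_2}2\|x\|_2^2+\gamma_1\|x\|_1. \tag{1}$$

This is a special case of the composite finite-sum problem

$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i. \tag{2}$$

Mai and Johansson [1] solve (2) by an accelerated mini-batch SVRG method that works in the norm of an approximate Hessian $H$. The change of norm can greatly reduce the condition number, but the proximal steps must then be computed approximately. Their main theorem [1, Theorem 2] says that, if these errors decay geometrically, each epoch multiplies the expected suboptimality by at most $2/3$. Our aim is to give a simpler proof of this result.

### 1.1 Related work

#### 1.1.1 Accelerated variance reduction

Nitanda [3] added momentum and large mini-batches to the proximal SVRG method of Xiao and Zhang [2]. Wang and Zhang [4] extended his analysis to inexact updates. Both [3] and [4] use stochastic estimate sequences.

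We borrow three ideas from other analyses of acceleration. Comparing the new iterate with a convex combination of the old iterate and the optimum is standard; see Tseng [5]. Absorbing gradient noise into a spare quadratic term appears in Lan [6]. Cancelling variance against a Bregman divergence appears in Allen-Zhu [7] and, in the form closest to ours, in Driggs, Ehrhardt and Schönlieb [8].

#### 1.1.2 Inexact proximal steps

The proof in [1] follows Schmidt, Le Roux and Bach [9]. It represents each error by an $\epsilon$-subgradient, which produces a term involving the distance from the momentum variable to the optimum. These distances are bounded by a nonlinear recursion and substituted back, and a second recursion is then solved.

The Catalyst analyses of Lin, Mairal and Harchaoui [10] and of Kulunchakov and Mairal [11] pay for inexactness by giving up part of the contraction. We take this idea, and the inequality in Lemma 1, from that line of work. The closest result is [11, Proposition 4 and Appendix B.4], which treats inexact stochastic proximal steps by comparison with both the exact and the noise-free proximal point. It concerns uniformly bounded variance and a different coupling of momentum to step size, so it does not contain the theorem of [1].

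### 1.2 Contributions

Our main contribution is to combine these ideas through a midpoint identity, equation (10) below. The proof consists of one linear inequality for the Lyapunov function of [1] and one induction. It uses no $\epsilon$-subdifferentials, non-expansiveness, auxiliary proximal points, estimate sequences or nonlinear recursions. The whole argument is Property 1, Lemma 1, and Appendices A and B.

The original statement needs one correction. It asks for an epoch length $T\ge4\log c/(3\rho)$ and calls $c$ universal. Its proof, however, takes $c>864000\,\kappa$, where $\kappa$ is the condition number. Proposition 1 shows that the statement is false for every universal $c$. We prove it with $c=5+1600\kappa$, which gives the best possible order of $T$.

| Result | Subproblem tolerance | Epoch length |
|---|---|---|
| Proof in [1] | $(1-\rho)^kV_0$ | uses $c>864000\,\kappa$ |
| Theorem 1 | $(1-\rho)^kV_0$ | $c=5+1600\kappa$ suffices |
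| Proposition 1 | $(1-\rho)^kV_0$ | $T=\Omega(\sqrt\kappa\log\kappa)$ is necessary |
| Theorem 1 | $(1-\rho)^kV_0/\kappa$ | $c=1605$ suffices |
| Proposition 2 | initial gap divided by $1440\kappa$ | $T\ge3\sqrt{2\kappa}$ suffices |

*Table 1: Epoch lengths for the contraction factor $2/3$, in the notation of Section 4.*

Sections 5 and 6 derive the running time for (1) from the same one-step inequality. They are not needed for the main theorem.

## 2 Preliminaries and Notation

Fix a symmetric positive definite matrix $H$ and write $\|u\|_H^2=u^\top Hu$. We work under the assumptions of [1].

**Assumption 1.** The function $h$ is proper, convex and lower semicontinuous. Every $f_i$ is convex and differentiable, and there are constants $L_i>0$ with
$$\|\nabla f_i(u)-\nabla f_i(w)\|_{H^{-1}}\le L_i\|u-w\|_H\qquad\text{for all }u,w.$$

**Assumption 2.** For some $\mu>0$, the function $f$ is $\mu$-strongly convex in the $H$-norm.

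Let $x^\star$ be the minimizer of $F$ and let $F^\star=F(x^\star)$. We write $L=\frac1n\sum_iL_i$ and $\kappa=L/\mu\ge1$ for the quantities denoted $L_{\rm avg}$ and $\kappa_H$ in [1]. The Bregman divergence of $f$ is
$$D(u,w)=f(u)-f(w)-\langle\nabla f(w),u-w\rangle .$$
We need three textbook facts about it.

**Property 1.** *For all $u,w$:*

1. $\frac\mu2\|u-w\|_H^2\le D(u,w)\le\frac L2\|u-w\|_H^2$.
2. $D(u,x^\star)\le F(u)-F^\star$.
3. $\frac1n\sum_i\frac1{L_i}\|\nabla f_i(u)-\nabla f_i(w)\|_{H^{-1}}^2\le2D(u,w)$.

*Proof.* Item 1 expresses strong convexity and smoothness. Item 2 is the subgradient inequality for $-\nabla f(x^\star)\in\partial h(x^\star)$. For item 3, the Bregman divergence $D_i(\cdot,w)$ of $f_i$ is nonnegative and $L_i$-smooth. A gradient step of size $1/L_i$ from $u$, in the $H$-metric, lowers it by at least $\|\nabla f_i(u)-\nabla f_i(w)\|_{H^{-1}}^2/(2L_i)$. This amount is therefore at most $D_i(u,w)$. Now average over $i$. ∎

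## 3 Building Block 1: Approximate Minimizers

A strongly convex function grows quadratically away from its minimizer. Nearly the same is true at an approximate minimizer, and this is all that we need to know about inexactness.

**Lemma 1** (cf. [10, 11]). *Let $q$ be $L$-strongly convex in the $H$-norm, and suppose $q(x^+)\le\min q+\epsilon$. For every $w$ and every $\theta\in(0,1)$,*
$$q(x^+)+(1-\theta)\frac L2\|x^+-w\|_H^2\le q(w)+\frac\epsilon\theta .$$

*Proof.* By the hypothesis and the definition of strong convexity,
$$q(x^+)-\epsilon\le q\big((1-\theta)x^++\theta w\big)\le(1-\theta)q(x^+)+\theta q(w)-\theta(1-\theta)\frac L2\|x^+-w\|_H^2 .$$
Rearrange and divide by $\theta$. ∎

## 4 Building Block 2: A Linear Lyapunov Recursion

### 4.1 The Algorithm

We use the parameters of [1]:

$$\eta=\frac1L,\qquad\tau=\sqrt{\frac\mu{2L}},\qquad b\ge60\sqrt\kappa,\qquad\rho=\frac{9\tau}{10}. \tag{3}$$

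**Algorithm 1** (Inexact accelerated scaled proximal SVRG [1]). Choose $\tilde x_0\in\operatorname{dom}h$. Epoch $s=0,1,\dots$ starts from $x_0=z_0=\tilde x_s$, performs the following steps for $k=0,\dots,T-1$, and returns $\tilde x_{s+1}=x_T$.

1. Set $y_k=(x_k+\tau z_k)/(1+\tau)$.
2. Draw $i_1,\dots,i_b$ independently, each equal to $i$ with probability $L_i/(nL)$, and set
$$v_k=\nabla f(\tilde x_s)+\frac1b\sum_{j=1}^b\frac L{L_{i_j}}\big(\nabla f_{i_j}(y_k)-\nabla f_{i_j}(\tilde x_s)\big).$$
3. Compute an approximate minimizer $x_{k+1}$ of
$$q_k(u)=h(u)+\frac1{2\eta}\|u-y_k+\eta H^{-1}v_k\|_H^2 .$$
4. Set $z_{k+1}=z_k+\tau(y_k-z_k)-\frac\tau{\mu\eta}(y_k-x_{k+1})$.

The error made in Step 3 is $\epsilon_k=q_k(x_{k+1})-\min q_k$. It may depend on the mini-batch in any way.

### 4.2 Convergence Argument

Fix an epoch $s$, and let $\mathbb E_k$ denote expectation given everything that precedes its $k$th mini-batch. Define

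$$V_k=F(x_k)-F^\star+\frac\mu2\|z_k-x^\star\|_H^2,\qquad\tilde e=F(\tilde x_s)-F^\star .$$

Property 1 gives $V_0\le2\tilde e$. The following lemma describes one inner iteration.

**Lemma 2.** *Under Assumptions 1–2 and the parameter choice (3),*

$$\Big(1-\frac\tau{12}\Big)\mathbb E_kV_{k+1}\le\Big(1-\frac{5\tau}6\Big)V_k+\frac\tau6\,\tilde e+\frac{12}\tau\,\mathbb E_k\epsilon_k . \tag{4}$$

*Proof.* See Appendix A. ∎

**Remark 1.** The corresponding inequality in [1, Lemma 2] contains the inner product of an error vector with $x^\star-z_k$. Most of the original proof of the theorem is spent on that term. In (4), its only trace is the pair of factors $1-\tau/12$ and $12/\tau$.

Iterating (4) over an epoch gives the main result.

**Theorem 1.** *Let Assumptions 1–2 hold, choose the parameters as in (3), and let $\delta\ge0$. Suppose that in every epoch*

$$\mathbb E_0\,\epsilon_k\le\delta(1-\rho)^kV_0\qquad(0\le k<T), \tag{5}$$

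*and that $T\ge4\log c/(3\rho)$ with $c=5+1600\,\delta\kappa$. Then, for all $s\ge0$,*

$$\mathbb E\{F(\tilde x_{s+1})-F^\star\}\le\frac23\,\mathbb E\{F(\tilde x_s)-F^\star\}. \tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 2.** Theorem 2 of [1] is the case $\delta=1$, with the error bound imposed surely rather than in expectation. Its proof [1, Appendix D] takes $c=27c_3$, where
$$c_3>\frac{160(1-\rho)}{(\tau-\rho)^2(1-\tau)^2}\ge\frac{16000}{\tau^2}=32000\,\kappa .$$
Theorem 1 therefore covers every epoch length that the original proof covers.

The dependence of $c$ on $\delta\kappa$ cannot be removed, because a loose tolerance allows the method to stand still.

**Proposition 1.** *Let $\kappa\ge1$ and $\delta\kappa\ge1$. There is a quadratic problem with condition number $\kappa$ such that, whenever*
$$T\le\frac{1-\rho}\rho\log(2\delta\kappa),$$
*some run of Algorithm 1 has $\epsilon_k\le\delta(1-\rho)^kV_0$ for all $k<T$ and $\tilde x_1=\tilde x_0\ne x^\star$.*

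*Proof.* See Appendix C. ∎

For $\delta=1$ and any fixed $c>1$, the length $T=\lceil4\log c/(3\rho)\rceil$ lies in this range once $\kappa$ is large, and (6) fails.

## 5 Warm-Start

The tolerance (5) involves the unknown quantity $V_0$. A warm start that avoids it is proposed in [1, Proposition 2]. The proof given there treats a subgradient of one subproblem as a subgradient of the next, although the two objectives differ by an affine function that is generally not constant. We therefore do not use that result.

Instead, we start the subproblem solver at $x_k$, as in [11, Proposition 5], and ask it to reduce the gap by a known factor.

**Proposition 2.** *Under Assumptions 1–2 and (3), the contraction (6) also holds if $T\ge3/\tau$ and, at every step,*

$$\epsilon_k\le\frac{q_k(x_k)-\min q_k}{1440\,\kappa}. \tag{7}$$

*Proof.* See Appendix D. ∎

## 6 Global Time Complexity

For problem (1), take $f_i(x)=\frac12(a_i^\top x-t_i)^2+\frac{\gamma_2}2\|x\|_2^2$ and $h=\gamma_1\|\cdot\|_1$. The matrix $H$ constructed in [1] is a multiple of the identity plus a matrix of rank at most $r$, and products with $H$ or $H^{-1}$ cost $O(rd)$. Let $\kappa_{\rm sub}=\lambda_{\max}(H)/\lambda_{\min}(H)$. As in [1], we do not count the one-time computation of $H$, $\mu$ and the $L_i$.

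**Proposition 3.** *Let $0<\varepsilon\le1/2$. With an accelerated proximal gradient solver in Step 3, Algorithm 1 reduces the expected suboptimality in (1) to $\varepsilon$ times its initial value in time*

$$O\Big(d\big(n+\kappa+r\sqrt{\kappa\,\kappa_{\rm sub}}\,\log(2r\kappa_{\rm sub})\big)\log\frac1\varepsilon\Big). \tag{8}$$

*This is $O(d(n+\kappa)\log\frac1\varepsilon)$ when $r^2\kappa_{\rm sub}\log^2(2r\kappa_{\rm sub})=O(\kappa)$.*

*Proof.* We use the following standard result [12, Theorem 10.42]. Let $q=g+h$ have minimizer $\hat u$, where $g$ is $\sigma$-strongly convex and $M$-smooth in the Euclidean norm. The iterates of the accelerated proximal gradient method V-FISTA satisfy
$$q(u_j)-q(\hat u)\le\big(1-\sqrt{\sigma/M}\big)^j\Big(q(u_0)-q(\hat u)+\frac\sigma2\|u_0-\hat u\|_2^2\Big).$$
The last bracket is at most $2(q(u_0)-q(\hat u))$. For $q_k$ we have $M/\sigma=\kappa_{\rm sub}$. Hence $\lceil\sqrt{\kappa_{\rm sub}}\log(2880\kappa)\rceil$ iterations from $u_0=x_k$ ensure (7), at a cost of $O(rd)$ each.

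Take $T=\lceil3/\tau\rceil$ and $b=\lceil60\sqrt\kappa\rceil$, and put $m=r^2\kappa_{\rm sub}$. An epoch then costs $O(d(n+\kappa+\sqrt{m\kappa}\log(2\kappa)))$. By Proposition 2, $O(\log\frac1\varepsilon)$ epochs suffice. The inequality $\log(2\kappa)\le\log(2m)+\sqrt{\kappa/m}$ now gives (8). ∎

The proof of [1, Proposition 3] arrives at (8) with $\log(\kappa_{\rm sub}/(1-\rho))$ in place of $\log(2r\kappa_{\rm sub})$. It then drops the third term on the grounds that $\kappa\gg\kappa_{\rm sub}$. The last sentence of Proposition 3 gives an explicit condition for dropping it.

## 7 Conclusions

The linear convergence of inexact accelerated scaled proximal SVRG follows from convexity, the parallelogram law and one scalar induction. Under the original tolerances, epochs of order $\sqrt\kappa\log\kappa$ are necessary and sufficient for large $\kappa$. Dividing the tolerances by $\kappa$, or using the computable rule (7), removes the logarithm.

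## Appendix A: Proof of Lemma 2

After the change of variables $u\mapsto H^{1/2}(u-x^\star)$ and the subtraction of a constant from $F$, we may assume that $H=I$, $x^\star=0$ and $F^\star=0$. We drop the index $k$ and mark index $k+1$ by a superscript $+$. Put $\Delta=v-\nabla f(y)$ and $\theta=\tau/12$. By (3),
$$\mu=2L\tau^2,\qquad b\ge42/\tau,\qquad\tau\le1/\sqrt2<6/7 .$$

**The variance.** Let $G(u)=(L/L_i)\nabla f_i(u)$ for one sampled index $i$. Property 1(3) says that $\mathbb E\|G(u)-G(w)\|^2\le2LD(u,w)$. The vector $\Delta$ is the mean of $b$ independent centred copies of $G(y)-G(\tilde x_s)$. Split this difference into three along the points $y,\ x,\ 0,\ \tilde x_s$. The Cauchy–Schwarz inequality and Property 1(2) give

$$\mathbb E_k\|\Delta\|^2\le\frac{6L}b\big(D(x,y)+D(x,0)+D(\tilde x_s,0)\big)\le\frac{L\tau}7\big(D(x,y)+V+\tilde e\big). \tag{9}$$

**The midpoint.** Let $w=(1-\tau)x$. Step 1 of the algorithm reads $x=(1+\tau)y-\tau z$, and Step 4 reads $z^+=(1-\tau)z+\tau y+(x^+-y)/(2\tau)$. Hence

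$$y-w=\tau\big((1-\tau)z+\tau y\big),\qquad\tau z^+=\frac{(x^+-w)+(y-w)}2. \tag{10}$$

By the parallelogram law,

$$\frac L2\|x^+-w\|^2+\frac L2\|y-w\|^2=\frac\mu2\|z^+\|^2+\frac L4\|x^+-y\|^2. \tag{11}$$

**The step.** The function $\ell(u)=F(u)-D(u,y)$ is $h$ plus an affine function, so it is convex. Up to an additive constant, the subproblem objective is

$$q(u)=\ell(u)+\frac L2\|u-y\|^2+\langle\Delta,u\rangle\ \ge\ F(u)+\langle\Delta,u\rangle, \tag{12}$$

where the inequality is Property 1(1). Lemma 1 therefore gives
$$F(x^+)+(1-\theta)\frac L2\|x^+-w\|^2\le\ell(w)+\frac L2\|y-w\|^2+\langle\Delta,w-x^+\rangle+\frac\epsilon\theta .$$
Add the inequality $(1-\theta)\frac L2\|y-w\|^2\le\frac L2\|y-w\|^2$, and use (11) and $F(x^+)\ge0$:

$$(1-\theta)\Big(V^++\frac L4\|x^+-y\|^2\Big)\le\ell(w)+L\|y-w\|^2+\langle\Delta,w-x^+\rangle+\frac\epsilon\theta . \tag{13}$$

By (10), the convexity of $\ell$ and $\|\cdot\|^2$, and the bound $\ell(0)=-D(0,y)\le-\frac\mu2\|y\|^2$,
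$$\ell(w)+L\|y-w\|^2\le(1-\tau)\Big(\ell(x)+\frac\mu2\|z\|^2\Big)+\tau\Big(\ell(0)+\frac\mu2\|y\|^2\Big)\le(1-\tau)\big(V-D(x,y)\big).$$
By Young's inequality,
$$\langle\Delta,w-x^+\rangle\le\langle\Delta,w-y\rangle+(1-\theta)\frac L4\|x^+-y\|^2+\frac{\|\Delta\|^2}{(1-\theta)L}.$$
The first term on the right has mean zero, because $w-y$ is fixed before the mini-batch is drawn. The second cancels against the left side of (13). Taking expectations in (13), and using (9) and $1-\theta\ge6/7$, we obtain
$$(1-\theta)\mathbb E_kV^+\le(1-\tau)\big(V-D(x,y)\big)+\frac\tau6\big(D(x,y)+V+\tilde e\big)+\frac{\mathbb E_k\epsilon}\theta .$$
The coefficient of $D(x,y)$ is $7\tau/6-1<0$. Dropping this term leaves (4). ∎

## Appendix B: Proof of Theorem 1

Put $W_k=\mathbb E_0V_k-\frac29\tilde e$, $\beta=1-\frac{3\rho}4=1-\frac{27\tau}{40}$ and $K=c/5=1+320\delta\kappa$. Then $1-\rho\le\beta$ and $12\delta/\tau=24\delta\kappa\tau\le\frac{3\tau}{40}K$. So (4) and (5) give
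$$\Big(1-\frac\tau{12}\Big)W_{k+1}\le\Big(1-\frac{5\tau}6\Big)W_k+\frac{3\tau}{40}K\beta^kV_0 .$$
Since $W_0\le KV_0$ and
$$1-\frac{5\tau}6+\frac{3\tau}{40}=1-\frac\tau{12}-\frac{27\tau}{40}\le\Big(1-\frac\tau{12}\Big)\beta,$$
induction yields $W_k\le K\beta^kV_0$ for all $k\le T$. Finally, $\beta^T\le e^{-3\rho T/4}\le1/c$ and $V_0\le2\tilde e$, so
$$\mathbb E_0\{F(\tilde x_{s+1})-F^\star\}\le\mathbb E_0V_T\le\Big(\frac29+\frac25\Big)\tilde e\le\frac23\tilde e .$$
Taking the full expectation proves (6). ∎

## Appendix C: Proof of Proposition 1

Take $n=1$, $d=2$, $H=I$, $h=0$, $f(u)=\frac12(u_1^2+\kappa u_2^2)$ and $\tilde x_0=(1,0)$. Then $\mu=1$, $L=\kappa$ and $V_0=1$.

Let the solver always return $x_{k+1}=y_k$. By induction, $x_k=y_k=z_k=(1,0)$ and $v_k=(1,0)$ for all $k$. The errors are therefore $\epsilon_k=\eta\|v_k\|^2/2=1/(2\kappa)$. For $k<T\le\frac{1-\rho}\rho\log(2\delta\kappa)$ they are admissible, because
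$$\delta(1-\rho)^kV_0\ge\delta\,e^{-k\rho/(1-\rho)}\ge\frac1{2\kappa}. \qquad ∎$$

## Appendix D: Proof of Proposition 2

We use the normalization and notation of Appendix A. Let $\hat x$ minimize $q$, and put $\Gamma=q(x)-q(\hat x)\ge\frac L2\|x-\hat x\|^2$. By (12) and $F(\hat x)\ge0$,
$$\Gamma\le F(x)-D(x,y)+\frac L2\|x-y\|^2+\langle\Delta,x-\hat x\rangle .$$
Here $F(x)\le V$. Since $\|x-y\|\le\tau\|x-z\|$, we also have $\frac L2\|x-y\|^2\le\frac\mu2(\|x\|^2+\|z\|^2)\le V$. By Young's inequality, the inner product is at most $\|\Delta\|^2/L+\Gamma/2$. With (9), this gives
$$\mathbb E_k\Gamma\le4V-2D(x,y)+\frac{2\tau}7\big(D(x,y)+V+\tilde e\big)\le5V+\tilde e .$$

Condition (7) says that $\frac{12}\tau\epsilon\le\frac\tau{60}\Gamma$. Substituting into (4), and using $\frac16+\frac1{60}\le\frac29$, we get
$$\Big(1-\frac\tau{12}\Big)\Big(\mathbb E_kV_{k+1}-\frac{\tilde e}3\Big)\le\Big(1-\frac{3\tau}4\Big)\Big(V_k-\frac{\tilde e}3\Big).$$
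The ratio $(1-3\tau/4)/(1-\tau/12)$ lies between $0$ and $1-2\tau/3$. For $T\ge3/\tau$, it follows that
$$\mathbb E_0V_T\le\frac{\tilde e}3+e^{-2}V_0\le\frac23\tilde e ,$$
which implies (6). ∎
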